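\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Y}{\mathfrak{Y}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{Causal randomized state feedback for Markov jump linear systems with hidden-Markov mode observation:\\ exact LMI hierarchies for $H_\infty$ and $H_2$ control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we characterize the $H_\infty$ and $H_2$ levels that state feedback can achieve in a discrete-time Markov jump linear system whose mode is seen only at times selected by a hidden Markov chain. The linear matrix inequalities (LMIs) of Ogura, Cetinkaya, Hayakawa, and Preciado for this setting are sufficient conditions and concern one family of linear gains. We admit every causal controller, possibly nonlinear and randomized, that makes the loop exponentially input-to-state stable in mean square. Disturbances may depend on the Markov chains but not on the randomization, and the $H_\infty$ bound must hold up to a term quadratic in the initial state. For every plant and every hidden-Markov observation process, we construct hierarchies of LMIs such that a level is achievable if and only if some member is feasible. We do not bound the size of that member, and we show that no finite system of LMIs with semialgebraic coefficients can replace the hierarchies. For a Gilbert--Elliott channel, however, one system of polynomial size is exact for $H_\infty$ control if the input matrices of the modes are distinct and the ranges of their disturbance matrices pairwise intersect trivially. This covers almost every plant with at most half as many disturbance inputs as states.
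\end{abstract}

\section{Introduction}

A Markov jump linear system~\cite{CFM} switches among finitely many linear models according to a Markov chain, called the mode. Such systems describe component failures, lossy networks, and other abrupt changes. If the controller reads the mode at every step, then linear matrix inequalities (LMIs) tell exactly which $H_2$ and $H_\infty$ levels state feedback can achieve. Much less is known when it does not.

One line of work fixes a family of linear gains and derives LMIs that are, in general, only sufficient. This was done for cluster observations in~\cite{DGG,GFG} and for mode detectors in~\cite{CFT,TFC}. The authors in~\cite{OCHP} introduced hidden-Markov observation processes and obtained such LMIs for stabilization, $H_2$ control, and $H_\infty$ control \cite[Theorems 4.1--4.3]{OCHP}. A second line of work admits all causal controllers. The authors in~\cite{XG} characterized stabilizability with an unobserved mode under an identifiability assumption, and a continuous-time counterpart recently appeared in~\cite{Guo}. Quadratic control is solved in~\cite{SK,MMB} when the mode is delivered with a delay of one step. For an unknown but constant model, $\ell^2$-gain bounds are given in~\cite{Ran1}, and a class of fully actuated systems is solved exactly, with randomized inputs, in~\cite{Ran2}. An exact LMI hierarchy for stabilization under arbitrary switching can be found in~\cite{ADG}. To our knowledge, no earlier result gives the optimal $H_\infty$ or $H_2$ level for a general plant with a partially observed Markov mode.

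In this paper, we replace the sufficient conditions of~\cite{OCHP} by necessary and sufficient ones. We keep the plants, measurements, and disturbances of~\cite{OCHP}, and we admit all causal, possibly randomized, controllers. The disturbance does not see the randomization, and stability and gain are extended to nonlinear loops as in Section~\ref{sec:problem}. Our results are as follows.
\begin{itemize}
\item For every plant and observation process, an $H_\infty$ level is achievable if and only if some member of an explicit LMI hierarchy is feasible (Theorem~\ref{thm:Hinf}). Randomly switched linear feedback with finite memory then achieves it. A second hierarchy is exact for $H_2$ control (Theorem~\ref{thm:H2}).
\item One LMI system of polynomial size is always necessary for $H_\infty$ control, and it is sufficient under a rank condition (Theorem~\ref{thm:single}). For Gilbert--Elliott channels, this condition holds for almost every plant with at most half as many disturbance inputs as states. It also holds in the $H_\infty$ example of~\cite{OCHP}.
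\end{itemize}
Every level achieved by the gains of~\cite{OCHP}, for any period, is covered by our hierarchies, and the converse fails (Example~\ref{ex:gap}). We do not characterize what that restricted family achieves, and we do not bound the member of the hierarchy that is needed.

Several of our tools are borrowed. We linearize the dependence on the controller by the sequence form of game theory~\cite{vS}, and we certify positivity by sums of squares~\cite{Sch,Las}. Random block boundaries are a version of the shifting technique of~\cite{HM}. Separating modes by generic perturbations of the input appears in~\cite{XG,BBT}, and our Riccati recursion combines those of~\cite{BB,MMB}.

Section~\ref{sec:problem} states the control problems. Section~\ref{sec:analysis} analyzes the loop closed by an arbitrary controller, and Section~\ref{sec:design} derives the LMIs. Section~\ref{sec:examples} contains three examples.

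\subsection*{Notation}
We write $[N]=\{1,\dots,N\}$. The Euclidean norm and the induced matrix norm are denoted by $\norm{\cdot}$, and $\norm{x}_Y^2=x^\top Yx$. For a signal $x$, the history $(x(0),\dots,x(k))$ is written $x^k$ and is regarded as one column vector. The range of a matrix $B$ is $\im B$, and $\star$ marks blocks determined by symmetry. The letter $c$ denotes positive constants that may change from line to line.

\section{Problem formulation}\label{sec:problem}

Let $r$ be a time-homogeneous Markov chain on $[N]$ with transition matrix $P$. The plant is
\[
\Sigma:\begin{cases}
x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k)+E_{r(k)}w(k),\\
z(k)=C_{r(k)}x(k)+D_{r(k)}u(k),
\end{cases}
\]
with $x(k)\in\R^n$, $u(k)\in\R^m$, $w(k)\in\R^q$, $z(k)\in\R^\ell$, and $x(0)=x_0$.

\subsection{State-feedback control with hidden-mode observation}

A hidden-Markov observation process~\cite{OCHP} is specified by a time-homogeneous Markov chain $s$ on $[M]$, independent of $r$, and a map $f\colon[M]\to\{0,1\}$. At time $k$ the controller receives $x(k)$ and
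\[
y(k)=f(s(k))\,r(k)\in\{0,1,\dots,N\},
\]
where $0$ means that the mode is not observed. The Gilbert--Elliott channel is the case $M=2$, $f(1)=1$, $f(2)=0$. It includes independent observation failures.

The pair $\theta=(r,s)$ is a Markov chain on $\X=[N]\times[M]$. We denote its transition probabilities by $\pi_{\chi\chi'}$ and write $y(k)=g(\theta(k))$. For $\chi=(i,j)$ we put $A_\chi=A_i$, and likewise for the other matrices. A \emph{path} is a sequence $\omega=(\omega_0,\dots,\omega_k)$ in $\X$ with $\pi(\omega)=\prod_{j<k}\pi_{\omega_j\omega_{j+1}}>0$.

\begin{definition}
A \emph{controller} $\kappa$ is a law
\[
u(k)=\kappa_k(x^k,y^k,\xi),
\]
where the maps $\kappa_k$ are Borel and the \emph{seed} $\xi$ is a random element of a standard Borel space, with a fixed distribution, independent of $\theta$. The closed loop is denoted by $\Sigma_\kappa$.
\end{definition}

\subsection{Performance measures}

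As in~\cite{OCHP}, a disturbance is a process in which $w(k)$ is a function of $\theta^k$. Let $\E_\chi$ be the expectation over the chain and the seed when $\theta(0)=\chi$, and let $\norm{w}_2^2=\sum_k\E_\chi\norm{w(k)}^2$. Superposition fails in a nonlinear loop, so we treat $x_0$ and $w$ together.

\begin{definition}[Mean square stability]
A controller is \emph{stabilizing} if there are $c>0$ and $\lambda\in(0,1)$ such that, for all $\chi$, $x_0$, $w$, and $k$,
\begin{equation}\label{eq:stab}
\E_\chi\bigl[\norm{x(k)}^2+\norm{u(k)}^2\bigr]\le c\lambda^k\norm{x_0}^2+c\sum_{j<k}\lambda^{k-j}\E_\chi\norm{w(j)}^2 .
\end{equation}
\end{definition}

\begin{definition}[$H_\infty$ norm]
For a stabilizing $\kappa$, let $\norm{\Sigma_\kappa}_\infty^2$ be the infimum of the numbers $\gamma$ for which there is $c>0$ such that, for all $\chi$, $x_0$, and $w$,
\begin{equation}\label{eq:gain}
\norm{z}_2^2\le\gamma\norm{w}_2^2+c\norm{x_0}^2 .
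\end{equation}
\end{definition}

\begin{definition}[$H_2$ norm]
In the \emph{impulse experiment}, $x_0=0$, $\theta(0)$ has a given distribution, $w(0)$ is an independent, uniformly chosen standard basis vector of $\R^q$, and $w(k)=0$ for $k\ge1$. We put $\norm{\Sigma_\kappa}_2^2=q\sum_k\E\norm{z(k)}^2$, computed in this experiment.
\end{definition}

\begin{problem}[$H_\infty$ control]\label{prb:inf}
Given $\gamma>0$, find a stabilizing $\kappa$ with $\norm{\Sigma_\kappa}_\infty^2<\gamma$.
\end{problem}

\begin{problem}[$H_2$ control]\label{prb:2}
Given $\gamma>0$, find a stabilizing $\kappa$ with $\norm{\Sigma_\kappa}_2^2<\gamma$.
\end{problem}

By \eqref{eq:stab}, every stabilizing controller has a finite $H_\infty$ norm. Stabilization is therefore Problem~\ref{prb:inf} with $\gamma$ left free.

\begin{remark}
The laws of~\cite{OCHP} are $u(k)=K_{\sigma(k),\rho(k)}x(k)$, where $\sigma(k)$ is the last observed mode and $\rho(k)$ counts the time since that observation modulo a period $T$. They are controllers with seed $(\sigma(0),\rho(0))$. Stability in~\cite{OCHP} means exponential decay of $\E\norm{x(k)}^2$ for $w=0$. For these linear laws it implies \eqref{eq:stab}, by variation of constants, the Markov property, and Minkowski's inequality. By superposition, \eqref{eq:gain} then holds for every $\gamma$ above the squared $H_\infty$ norm of~\cite{OCHP}. The two $H_2$ norms coincide. Hence every solution of the problems in~\cite{OCHP} solves ours at the same level.
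\end{remark}

\section{Analysis of closed-loop system}\label{sec:analysis}

\subsection{Reduction to a finite horizon and continuous laws}

Fix a positive integer $L$ and real weights $\gamma_1,\dots,\gamma_L$ with mean $\bar\gamma$. Put $a_t=L$ for $t<L$ and $a_L=\sqrt L/2$. For $\chi\in\X$ and $t\in[L]$, let $V_{\chi,t}$ be the finite-dimensional space of \emph{scenarios} $v=(x_0,w(0),\dots,w(t-1))$, where $w(k)$ is a function on the paths $(\omega_0,\dots,\omega_k)$ with $\omega_0=\chi$. We equip it with the norm given by $\norm v^2=\norm{x_0}^2+\sum_{k<t}\E_\chi\norm{w(k)}^2$. For $v\in V_{\chi,t}$, define
\[
W(v)=a_t\norm{x_0}^2+\sum_{k<t}\gamma_{t-k}\E_\chi\norm{w(k)}^2,\qquad
J_t=\sum_{k<t}\norm{z(k)}^2+\sqrt L\,\norm{x(t)}^2 .
\]
The \emph{margin} of a controller $\kappa$ is $\Psi^\kappa(v)=W(v)-\E_\chi J_t$. It is a function on the disjoint union $V$ of the spaces $V_{\chi,t}$. Let $S\subset V$ be the compact set of unit vectors.

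The \emph{restarted version} of $\kappa$ draws $t$ uniformly from $[L]$ and puts $t_i=t+iL$. It runs $\kappa$ anew, with an empty history and an independent seed, on each of the blocks $[0,t_0),[t_0,t_1),\dots$.

\begin{proposition}\label{prop:finite}
\leavevmode
\begin{enumerate}
\item If $\kappa$ solves Problem~\ref{prb:inf}, then there are $L$, weights with $\bar\gamma<\gamma$, and $\epsilon>0$ such that $\Psi^\kappa(v)\ge\epsilon\norm v^2$ on $V$.
\item If $\Psi^\kappa\ge0$ on $V$ and $\kappa$ satisfies $\norm{u(k)}\le c\norm{x^k}$ for $k<L$, then the restarted version of $\kappa$ is stabilizing and satisfies
\begin{equation}\label{eq:restart}
\norm z_2^2\le\bar\gamma\norm w_2^2+L\norm{x_0}^2 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
1. Take $\gamma'<\gamma''<\gamma$ such that \eqref{eq:gain} holds with $\gamma'$. Extend the disturbance of a scenario by zero. Then \eqref{eq:stab} and \eqref{eq:gain} give
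\[
\E_\chi J_t\le(c+c\sqrt L\lambda^t)\norm{x_0}^2+\sum_{k<t}(\gamma'+c\sqrt L\lambda^{t-k})\E_\chi\norm{w(k)}^2,
\]
with $c$ independent of $L$. Put $\gamma_j=\gamma''+c\sqrt L\lambda^j$. For large $L$ we have $c+c\sqrt L\lambda^t<a_t$ for all $t\in[L]$, and also $\bar\gamma\le\gamma''+c/((1-\lambda)\sqrt L)<\gamma$. The claim follows.

2. Condition on $t$. Given $\theta^{t_i}$ and the seeds of the earlier blocks, the state $x(t_i)$ and the next $L$ values of $w$ form a scenario in $V_{\theta(t_i),L}$. By the Markov property,
\begin{equation}\label{eq:block}
\sum_{k=t_i}^{t_{i+1}-1}\E\norm{z(k)}^2+\sqrt L\,\E\norm{x(t_{i+1})}^2
\le\frac{\sqrt L}2\E\norm{x(t_i)}^2+\sum_{k=t_i}^{t_{i+1}-1}\gamma_{t_{i+1}-k}\E\norm{w(k)}^2 .
\end{equation}
The first block satisfies the same inequality with $L\norm{x_0}^2$ as the first term on the right. Inside a block starting at $k_0$, the bound on $u$ gives
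\[
\norm{x(k)}^2+\norm{u(k)}^2\le c\Bigl(\norm{x(k_0)}^2+\sum_{k_0\le j<k}\norm{w(j)}^2\Bigr).
\]
Together with \eqref{eq:block}, this yields \eqref{eq:stab} with $\lambda=2^{-1/L}$.

Now add the inequalities of all blocks and average over $t$. For fixed $k$, the number $\E\norm{w(k)}^2$ does not depend on $t$, while the distance from $k$ to the next block boundary is uniform on $[L]$. The average weight of $\E\norm{w(k)}^2$ is therefore $\bar\gamma$, which proves \eqref{eq:restart}.
\end{proof}

We call a law $u(k)=h_k(x^k,y^k)$, $k<L$, \emph{regular} if each $h_k$ is continuous and positively homogeneous of degree one in $x^k$. A general controller may read the mode from arbitrarily fine features of the state, so it need not be uniformly close to a regular law. The next lemma avoids this difficulty by duality.

\begin{lemma}\label{lem:regular}
Let $\kappa$ be stabilizing, and suppose that $\Psi^\kappa(v)\ge\epsilon\norm v^2$ on $V$ for some $\epsilon>0$. Then some finite convex combination of margins of regular laws is strictly positive on $S$.
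\end{lemma}

\begin{proof}
Margins of regular laws are continuous on $S$. Suppose that their convex hull misses the open cone of strictly positive functions in $C(S)$. By the Hahn--Banach and Riesz theorems, there is then a Borel probability measure $\nu$ on $S$ such that
\begin{equation}\label{eq:sep}
\int\Psi^h\,d\nu\le0\quad\text{for every regular }h .
\end{equation}
We contradict \eqref{eq:sep} in three steps. We draw $v$ from $\nu$ and then, if $v\in V_{\chi,t}$, a path $\omega=(\omega_0,\dots,\omega_{t-1})$ of the chain from $\chi$. Let $\tilde\nu$ be the law of $(v,\omega)$.

\emph{Step 1: homogeneity.} By \eqref{eq:stab} with $x_0=0$ and $w=0$, we have $\kappa_k(0,y^k,\xi)=0$ almost surely for each $y^k$ that can occur. We may therefore assume that $\kappa_k$ vanishes whenever $x^k=0$.

For $\tau\in\R$, let $\kappa^\tau$ be the controller $u(k)=2^\tau\kappa_k(2^{-\tau}x^k,y^k,\xi)$. Its response to $v$ is $2^\tau$ times the response of $\kappa$ to $2^{-\tau}v$. Hence $\Psi^{\kappa^\tau}\ge\epsilon$ on $S$, and $\kappa^\tau$ satisfies \eqref{eq:stab} with the constants of $\kappa$. There are finitely many paths $\omega$, each of positive probability. Thus, along each of them, the means over the seed of $\sum_{k<t}\norm{u(k)}^2$ and of $J_t$ are bounded uniformly in $v\in S$ and $\tau$. Denote the latter mean by $j(v,\omega,\tau)$.

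For $x^k\ne0$, let $\tau_0(x^k)$ be the binary logarithm of the norm of the first nonzero state in $x^k$. Let $\tilde\kappa^\tau$ apply the input of $\kappa^{\tau+\tau_0(x^k)}$ if $x^k\ne0$, and zero otherwise. This controller is positively homogeneous. No input is applied before the first nonzero state, so $\tau_0$ is determined by $(v,\omega)$; we set it to $0$ if $x^{t-1}=0$. Along $(v,\omega)$, the trajectory of $\tilde\kappa^\tau$ is that of $\kappa^{\tau+\tau_0}$. Since $j$ is bounded,
\[
\Bigl|\frac1U\int_0^U\bigl[j(v,\omega,\tau+\tau_0)-j(v,\omega,\tau)\bigr]d\tau\Bigr|\le c\min\{1,|\tau_0|/U\}.
\]
By dominated convergence, $U^{-1}\int_0^U\!\int\Psi^{\tilde\kappa^\tau}d\nu\,d\tau>\epsilon/2$ for large $U$. By Fubini's theorem we can fix $\tau$ and the seed so that the resulting deterministic law $h$ satisfies $\int\Psi^hd\nu>0$ and has $\tilde\nu$-square-integrable inputs. This law is Borel and positively homogeneous.

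\emph{Step 2: boundedness.} Let $h^\Lambda$ follow $h$ until the first time at which $\norm{h_k(x^k,y^k)}>\Lambda\norm{x^k}$, and apply zero from that time on. It is again Borel and positively homogeneous. For each $(v,\omega)$, its inputs are no larger in norm than those of $h$, and they agree with them for large $\Lambda$. Since $J_t\le c(1+\sum_{k<t}\norm{u(k)}^2)$ on $S$, dominated convergence gives $\int\Psi^{h^\Lambda}d\nu>0$ for some $\Lambda$. Fix this $\Lambda$.

\emph{Step 3: continuity.} For each $k$ and $y^k$, consider the distribution of $x^k/\norm{x^k}$ under $\tilde\nu$ and $h^\Lambda$, restricted to the event that $k<t$, $x^k\ne0$, and $y^k$ is observed. By Lusin's theorem, there is a continuous function on the unit sphere, bounded by $\Lambda$, that equals $h_k^\Lambda(\cdot,y^k)$ outside a set of arbitrarily small measure. The homogeneous extensions of these functions form a regular law $\hat h$. The trajectories of $\hat h$ and $h^\Lambda$ coincide outside a set of arbitrarily small $\tilde\nu$-measure. On that set, the costs $J_t$ of both laws are bounded by a constant that does not depend on the approximation. Hence we can achieve $\int\Psi^{\hat h}d\nu>0$, contrary to \eqref{eq:sep}.
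\end{proof}

\subsection{Inputs in the impulse experiment}

A stabilizing controller applies $u(0)=0$ in the impulse experiment. For $k\ge1$, we then have
\[
x(k)=x^\circ(k)+\Gamma(k)\,(u(1),\dots,u(k-1)),
\]
where $x^\circ(k)=A_{\theta(k-1)}\cdots A_{\theta(1)}E_{\theta(0)}w(0)$ and the $j$th block column of $\Gamma(k)$ is $A_{\theta(k-1)}\cdots A_{\theta(j+1)}B_{\theta(j)}$. Let
\[
I(k)=\bigl(y^k,\ x^\circ(1),\dots,x^\circ(k),\ \Gamma(1),\dots,\Gamma(k)\bigr).
\]
This random variable takes finitely many values and does not depend on the input. We call an input \emph{admissible} if $u(0)=0$ and $u(k)$ is a function of $I(k)$ for $k\ge1$.

\begin{lemma}\label{lem:probe}
Every deterministic controller with $u(0)=0$ generates an admissible input. Conversely, let $u$ be admissible and vanish on the event $\{x(1)=0\}$, and let $H\ge2$. For almost every $\delta=(\delta_1,\dots,\delta_{H-1})\in\R^{m(H-1)}$, the input $\hat u(k)=u(k)+\norm{x(1)}\delta_k$, $1\le k<H$, is a function of $(\hat x^k,y^k)$, where $\hat x$ is the state that it generates.
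\end{lemma}

\begin{proof}
If $u(1),\dots,u(k-1)$ are functions of $I(k)$, then so are $x^k$ and $y^k$. The first claim follows by induction.

For the second claim, take two outcomes with the same $y^k$ and $x(1)$. If $x(1)=0$, or if $I(k)$ agrees on them, then $\hat u(k)$ agrees on them. Otherwise, let $j\in\{2,\dots,k\}$ be the first time at which $I(j)$ differs. The inputs agree before time $j$, so the two values of $\hat x(j)$ differ by
\[
\Delta x^\circ(j)+\Delta\Gamma(j)\,(\hat u(1),\dots,\hat u(j-1)),
\]
where $\Delta$ denotes the difference between the outcomes. This is an affine function of $\delta$. It is not identically zero, because $x(1)\ne0$ and $(\Delta x^\circ(j),\Delta\Gamma(j))\ne0$. Hence $\hat x^k$ separates the two outcomes for almost every $\delta$. There are only finitely many pairs of outcomes up to time $H$.
\end{proof}

\subsection{Comparison with a delayed observation of the chain}

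For $k\ge1$, let $\eta(k)$ be the conditional distribution of $\theta(k)$ given $\theta(k-1)$ and $y(k)$. It is the row of $\pi$ indexed by $\theta(k-1)$, restricted to $g^{-1}(y(k))$ and normalized. Let $\Y$ be the set of all distributions $\eta=(\eta_\chi)_{\chi\in\X}$ that arise in this way, so that $|\Y|\le NM(N+1)$. For matrices $Y=\{Y_\eta\}_{\eta\in\Y}$, define
\[
b_{\chi\eta}=\Pr(\eta(k+1)=\eta\mid\theta(k)=\chi),\qquad \mathcal S_\chi(Y)=\sum_{\eta\in\Y}b_{\chi\eta}Y_\eta .
\]

\begin{proposition}\label{prop:delay}
If Problem~\ref{prb:inf} is solvable, then there are $Y_\eta>0$ and $K_\eta$ such that
\begin{equation}\label{eq:Q}
\sum_{\chi\in\X}\Bigl[\eta_\chi\norm{(C_\chi+D_\chi K_\eta)x}^2+\norm{\sqrt{\eta_\chi}(A_\chi+B_\chi K_\eta)x+E_\chi\tilde w_\chi}^2_{\mathcal S_\chi(Y)}\Bigr]
<\norm x^2_{Y_\eta}+\gamma\norm{\tilde w}^2
\end{equation}
for every $\eta\in\Y$ and all $(x,\tilde w)\neq0$, where $\tilde w=(\tilde w_\chi)_{\chi\in\X}$.
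\end{proposition}

\begin{proof}
Put $l_\chi(x,u)=\norm{C_\chi x+D_\chi u}^2+\epsilon\norm x^2+\epsilon\norm u^2$. Let $\bar x$ and $\bar u$ be the means over the seed of the closed-loop signals. They are finite by \eqref{eq:stab} and satisfy the state equation. By \eqref{eq:stab}, \eqref{eq:gain}, and Jensen's inequality, there are $\epsilon>0$ and $0<\gamma'<\gamma''<\gamma$ such that, for any distribution of $\theta(0)$,
\begin{equation}\label{eq:reg}
\sum_k\E\,l_{\theta(k)}(\bar x(k),\bar u(k))\le\gamma'\sum_k\E\norm{w(k)}^2+c\norm{x_0}^2 .
\end{equation}
Starting from $Y^{(0)}=0$, define
\begin{equation}\label{eq:ric}
\norm x^2_{Y^{(t+1)}_\eta}=\min_u\sum_\chi\eta_\chi\max_w\Bigl[l_\chi(x,u)-\gamma''\norm w^2+\norm{A_\chi x+B_\chi u+E_\chi w}^2_{\mathcal S_\chi(Y^{(t)})}\Bigr].
\end{equation}
We claim that, for all $t$,
\begin{equation}\label{eq:bounds}
0\le Y^{(t)}_\eta\le cI,\qquad E_\chi^\top\mathcal S_\chi(Y^{(t)})E_\chi\le\gamma'I .
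\end{equation}
When \eqref{eq:bounds} holds, each maximum in \eqref{eq:ric} is attained and is a quadratic form in $(x,u)$ bounded below by $\epsilon(\norm x^2+\norm u^2)$. Thus $Y^{(t+1)}_\eta\ge\epsilon I$ is well defined, and the minimizer is linear in $x$.

Assume \eqref{eq:bounds} for all indices below $t$, and consider two experiments.
\begin{enumerate}
\item[(a)] Let $k_0=0$, let $x_0$ be arbitrary, and let $\theta(0)$ have a distribution $\eta(0)\in\Y$. Then $y(0)$ is deterministic.
\item[(b)] Let $k_0=1$, $x_0=0$, and $\theta(0)=\chi$, and let $w(0)$ be arbitrary. Then $\bar x(1)=E_\chi w(0)$.
\end{enumerate}
For $k=k_0,\dots,k_0+t-1$ in turn, let $w(k)$ be the maximizer in \eqref{eq:ric} for $Y^{(k_0+t-k-1)}$ at $(\bar x(k),\bar u(k),\theta(k))$. Let $w$ vanish afterwards. The vectors $\bar x(k)$ and $\bar u(k)$ involve only earlier values of $w$ and are functions of $(\theta^{k-1},y(k))$. Given these variables, $\theta(k)$ has distribution $\eta(k)$. Bounding the minimum in \eqref{eq:ric} by the value at $\bar u(k)$ and telescoping, we obtain
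\[
\E\norm{\bar x(k_0)}^2_{Y^{(t)}_{\eta(k_0)}}\le\sum_{k=k_0}^{k_0+t-1}\E\bigl[l_{\theta(k)}(\bar x(k),\bar u(k))-\gamma''\norm{w(k)}^2\bigr].
\]
By \eqref{eq:reg}, the right side is at most $c\norm{x_0}^2$ in (a) and at most $\gamma'\norm{w(0)}^2$ in (b). This proves \eqref{eq:bounds} for $t$.

The recursion \eqref{eq:ric} is monotone, and it is continuous on the set defined by \eqref{eq:bounds}. Hence $Y^{(t)}$ increases to a fixed point $Y$ with $Y_\eta\ge\epsilon I$. Let $u=K_\eta x$ be its minimizer. In \eqref{eq:ric}, substitute $w=\tilde w_\chi/\sqrt{\eta_\chi}$ when $\eta_\chi>0$. For the remaining $\chi$, use \eqref{eq:bounds}. It follows that the right side of \eqref{eq:Q} exceeds the left by at least $\epsilon\norm x^2+(\gamma-\gamma'')\norm{\tilde w}^2$.
\end{proof}

The controller is not told $\eta(k)$, and the disturbance may try to make one mode look like another. We now give conditions under which a small random input prevents this. Call $\chi$ and $\chi'$ \emph{confusable} if $g(\chi)=g(\chi')$ and their rows in $\pi$ differ. Consider the following conditions, the first of which implies the second.
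\begin{enumerate}
\item[(A)] All confusable $\chi,\chi'$ satisfy $B_\chi\ne B_{\chi'}$ and $\im E_\chi\cap\im E_{\chi'}=\{0\}$.
\item[(B)] All confusable $\chi,\chi'$ satisfy $\im(B_\chi-B_{\chi'})\not\subset\im E_\chi\cap\im E_{\chi'}$.
\end{enumerate}
At time $k+1$, the controller can compute the set
\[
\mathcal C(k)=\{\chi: g(\chi)=y(k),\ x(k+1)-A_\chi x(k)-B_\chi u(k)\in\im E_\chi\},
\]
which contains $\theta(k)$. Fix an ordering of $\X$, and let $\hat\theta(k)$ be the first $\chi\in\mathcal C(k)$ such that
\begin{equation}\label{eq:decode}
\im(B_\chi-B_{\chi'})\subset\im E_{\chi'}\quad\text{for all }\chi'\in\mathcal C(k).
\end{equation}
If there is none, let $\hat\theta(k)$ be the first element of $\mathcal C(k)$. Define $\hat\eta(k+1)$ as $\eta(k+1)$, with $\hat\theta(k)$ in place of $\theta(k)$; use a fixed element of $\Y$ if this is undefined. Given gains $K_\eta$, $\epsilon>0$, and $\beta\ge0$, consider the controller
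\begin{equation}\label{eq:dither}
u(k)=K_{\hat\eta(k)}x(k)+\epsilon\,\alpha(k)\xi(k),\qquad\alpha(k)=\norm{x(k)}+\beta2^{-k}.
\end{equation}
Here the $\xi(k)$ are independent standard Gaussian vectors, and the first term is omitted at $k=0$.

\begin{lemma}\label{lem:decode}
Assume either (A), or (B) and $\beta>0$. Under \eqref{eq:dither}, for every disturbance, almost surely $K_{\hat\eta(k)}x(k)=K_{\eta(k)}x(k)$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Fix $k\ge0$ and condition on $\theta^k$ and $\xi^{k-1}$. Suppose first that $\alpha(k)>0$. For each $\chi'$, the vector $x(k+1)-A_{\chi'}x(k)-B_{\chi'}u(k)$ is a constant plus $\epsilon\alpha(k)(B_{\theta(k)}-B_{\chi'})\xi(k)$. It lies in $\im E_{\chi'}$ with probability zero unless $\im(B_{\theta(k)}-B_{\chi'})\subset\im E_{\chi'}$. Hence $\theta(k)$ almost surely satisfies \eqref{eq:decode}, and then so does $\hat\theta(k)$. Consequently,
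\[
\im(B_{\theta(k)}-B_{\hat\theta(k)})\subset\im E_{\theta(k)}\cap\im E_{\hat\theta(k)}.
\]
By (B), these two states are not confusable. They have the same value of $g$, so their rows agree and $\hat\eta(k+1)=\eta(k+1)$.

If $\alpha(k)=0$, then (A) holds, $x(k)=0$, and $u(k)=0$. Thus $x(k+1)\in\im E_{\theta(k)}\cap\im E_{\hat\theta(k)}$. Either the two states are not confusable, or $x(k+1)=0$. In both cases the claim holds at time $k+1$.
\end{proof}

\section{Design of feedback laws via linear matrix inequalities}\label{sec:design}

We begin with the $H_\infty$ problem. Fix positive integers $L$, $R$, and $d$. For a set $Z$ defined by polynomial equations $p_j=0$, we write $p\succeq_Z0$ if $p=p_0+\sum_j\psi_jp_j$, where $p_0$ is a sum of squares and the polynomials $p_0,\psi_j$ have degree at most $d$. If the coefficients of $p$ are affine in some decision variables, this is an LMI with linear equality constraints~\cite{Las}. Schm\"udgen's theorem~\cite{Sch} states that, if $Z$ is compact and $p>0$ on $Z$, then $p\succeq_Z0$ for all large $d$.

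For $0\le k<L$, let $\mathcal K_k$ be the finite set of $m\times n(k+1)$ matrices with entries in $\{j/R: j\in\mathbb Z,\ |j|\le R^2\}$. Let $Z_k$ be the set of tuples $(e_0,\dots,e_k)$ with $e_j\in\R^{n(j+1)}$ and $\norm{e_j}^2=1$. A \emph{plan} consists of one polynomial $\varphi_k[K^k,y^k](e_0,\dots,e_k)$ of degree at most $d$ for each $k<L$, each $K^k\in\mathcal K_0\times\dots\times\mathcal K_k$, and each $y^k$. We require
\begin{equation}\label{eq:plan}
\varphi_k[K^k,y^k]\succeq_{Z_k}0,\qquad
\sum_{K_k\in\mathcal K_k}\varphi_k[K^k,y^k]=\varphi_{k-1}[K^{k-1},y^{k-1}],\qquad\varphi_{-1}=1 .
\end{equation}
A plan defines a controller $\kappa^\varphi$ on $[0,L)$. Let $e_j=x^j/\norm{x^j}$, or a fixed unit vector if $x^j=0$. At time $k$, the controller draws $K_k$ with probability $\varphi_k/\varphi_{k-1}$, evaluated at these directions, and applies $u(k)=K_kx^k$.

Next, fix $\chi\in\X$ and $t\in[L]$. A \emph{branch} is a pair $b=(\omega,K^{t-1})$, where $\omega=(\omega_0,\dots,\omega_{t-1})$ is a path from $\chi$. Its \emph{nodes} are $b|k=(\omega_0,\dots,\omega_{k-1},K_0,\dots,K_{k-1})$ for $0\le k<t$. Run $\Sigma$ along $\omega$ with $u(k)=K_kx^k$ and a scenario $v\in V_{\chi,t}$. Then $J_t$ is a known quadratic form $J_b(v)$, and $x^k$ is a known linear function $x_{b|k}(v)$ that depends only on the node. Introduce a vector variable $e_{\mathfrak n}$ and a scalar variable $\varrho_{\mathfrak n}$ for each node $\mathfrak n$, and let $Z_{\chi,t}$ be the compact set defined by
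\[
\norm v^2=1,\qquad\norm{e_{\mathfrak n}}^2=1,\qquad x_{\mathfrak n}(v)=\varrho_{\mathfrak n}^2e_{\mathfrak n}\quad\text{for all }\mathfrak n .
\]
With $g$ applied to $\omega$ entrywise, define the polynomial
\[
\Phi_{\chi,t}=W(v)-\sum_{b=(\omega,K^{t-1})}\pi(\omega)\,\varphi_{t-1}[K^{t-1},g(\omega)](e_{b|0},\dots,e_{b|t-1})\,J_b(v).
\]
Its coefficients are affine in $\gamma_1,\dots,\gamma_L$ and the coefficients of the plan. The following is our main result.

\begin{theorem}\label{thm:Hinf}
For every plant and every hidden-Markov observation process, Problem~\ref{prb:inf} is solvable if and only if, for some $L$, $R$, and $d$, the LMIs \eqref{eq:plan} and
\begin{equation}\label{eq:main}
\Phi_{\chi,t}\succeq_{Z_{\chi,t}}0\quad(\chi\in\X,\ t\in[L]),\qquad\frac1L\sum_{j=1}^L\gamma_j<\gamma
\end{equation}
are feasible. In that case, the restarted version of $\kappa^\varphi$ solves Problem~\ref{prb:inf} and satisfies \eqref{eq:restart}.
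\end{theorem}

\begin{proof}
Assume feasibility, and let $v\in V_{\chi,t}$ be a unit vector. Choose each $e_{\mathfrak n}$ as the controller does, and put $\varrho_{\mathfrak n}=\norm{x_{\mathfrak n}(v)}^{1/2}$. This gives a point of $Z_{\chi,t}$. Given $\omega$, the probability that $\kappa^\varphi$ draws $K^{t-1}$ is the value of $\varphi_{t-1}$ appearing in $\Phi_{\chi,t}$. Hence $\Psi^{\kappa^\varphi}(v)$ equals the value of $\Phi_{\chi,t}$ at this point, which is nonnegative. Positive scaling of $v$ does not change these probabilities, so $\Psi^{\kappa^\varphi}\ge0$ on $V$. The gains are bounded, and part~2 of Proposition~\ref{prop:finite} applies.

Conversely, assume that Problem~\ref{prb:inf} is solvable. Proposition~\ref{prop:finite} and Lemma~\ref{lem:regular} give $L$, weights with $\bar\gamma<\gamma$, and a finite convex combination $\sum_i\mu_i\Psi^{h^{(i)}}$ of margins of regular laws that is positive on $S$.

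Let $h$ be one of these laws, and let $\delta>0$. For a unit vector $e$, put $G_k(e,y^k)=h_k(e,y^k)e^\top$. This function is continuous and bounded. If $R$ is large, each of its values is at distance less than $\delta$ from $\mathcal K_k$. We can therefore define probabilities on $\mathcal K_k$, continuous in $e$, by
\[
p_k(K\mid e,y^k)\ \propto\ \max\{0,\ \delta-\norm{K-G_k(e,y^k)}\}.
\]
The products $\varphi_k=\prod_{j\le k}p_j(K_j\mid e_j,y^j)$ satisfy the equalities in \eqref{eq:plan}. Insert them into $\Phi_{\chi,t}$ and take any point of $Z_{\chi,t}$. For fixed $\omega$, the weights $\varphi_{t-1}$ sum to one over the gain sequences, because $e_{b|k}$ does not depend on $K_k,\dots,K_{t-1}$. On each branch of nonzero weight,
\[
\norm{u(k)-h_k(x^k,y^k)}\le\delta\norm{x^k}\quad(k<t),
\]
and this includes the case $x^k=0$. Each $h_k$ is uniformly continuous on bounded sets. By induction on $k$, the trajectories on these branches therefore converge to the trajectory of $h$ as $\delta\to0$, uniformly in the branch and the point. Hence $\sup_{Z_{\chi,t}}|\Phi_{\chi,t}-\Psi^h(v)|\to0$.

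Apply this construction to all the laws $h^{(i)}$ with common $\delta$ and $R$, and combine the resulting families $\varphi$ with the coefficients $\mu_i$. The equalities in \eqref{eq:plan} are preserved. For small $\delta$, we have $\Phi_{\chi,t}>0$ on $Z_{\chi,t}$ for all $\chi$ and $t$. Fix such $\delta$ and $R$.

Finally, mix each $p_k$ slightly with the uniform distribution on $\mathcal K_k$. Approximate all but one of its components uniformly on the sphere by polynomials, and define the last component so that the sum is identically one. If these changes are small enough, the resulting polynomials $\varphi_k$ are positive on $Z_k$, satisfy the equalities in \eqref{eq:plan}, and keep each $\Phi_{\chi,t}$ positive on $Z_{\chi,t}$. Schm\"udgen's theorem gives \eqref{eq:plan} and \eqref{eq:main} for large $d$.
\end{proof}

We turn to $H_2$ control. If a stabilizing controller exists, then Theorem~\ref{thm:Hinf} with $\gamma$ left free produces one, say $\kappa^*$. By \eqref{eq:restart}, it also produces a constant $c_*$ such that $\norm z_2^2\le c_*\norm{x_0}^2$ under $\kappa^*$ when $w=0$.

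Fix $H\ge2$, and take as decision variables the values of an admissible input on $[0,H)$. Let $\zeta_H$ stack the vectors $(z(0),\dots,z(H-1),\sqrt{c_*}\,x(H))$ over all outcomes of the impulse experiment, each multiplied by the square root of $q$ times its probability. Then $\zeta_H$ is affine in the decision variables, and
\[
\norm{\zeta_H}^2=q\,\E\Bigl[\sum_{k<H}\norm{z(k)}^2+c_*\norm{x(H)}^2\Bigr].
\]

\begin{theorem}\label{thm:H2}
For every plant and every hidden-Markov observation process, Problem~\ref{prb:2} is solvable if and only if a stabilizing controller exists and, with $c_*$ as above, the LMI
\begin{equation}\label{eq:H2}
\begin{bmatrix}\gamma&\star\\ \zeta_H&I\end{bmatrix}>0
\end{equation}
is feasible for some $H$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:H2} says that $\norm{\zeta_H}^2<\gamma$. If $\kappa$ solves Problem~\ref{prb:2}, then $\E\norm{x(H)}^2\to0$. Hence, for large $H$, the expression for $\norm{\zeta_H}^2$ evaluated under $\kappa$ is below $\gamma$. It stays below $\gamma$ for some fixed seed for which $u(0)=0$. The resulting input is admissible by Lemma~\ref{lem:probe}.

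Conversely, take a feasible input. Setting it to zero on $\{x(1)=0\}$ keeps it admissible and does not increase $\norm{\zeta_H}$. Perturb it as in Lemma~\ref{lem:probe}, with $\delta$ so small that \eqref{eq:H2} still holds. For $k<H$, let the controller apply $\hat u(k)$ if $(x^k,y^k)$ is one of the finitely many values of $(\hat x^k,y^k)$, and zero otherwise. From time $H$ on, let it run $\kappa^*$. Before time $H$, the input vanishes whenever $x^k=0$, so $\norm{u(k)}\le c\norm{x^k}$. By the Markov property at time $H$, this controller is stabilizing and its squared $H_2$ norm is at most $\norm{\zeta_H}^2<\gamma$.
\end{proof}

The LMIs of Theorem~\ref{thm:Hinf} grow very quickly with $L$, $R$, and $d$. Our last theorem replaces them, under condition (A), by one system of polynomial size. Index block rows by the pairs $(\chi,\eta')\in\X\times\Y$. For $\eta\in\Y$, let $\mathbf A_\eta$ be the block column with entries $\sqrt{\eta_\chi b_{\chi\eta'}}A_\chi$, and define $\mathbf B_\eta$, $\mathbf C_\eta$, and $\mathbf D_\eta$ in the same way. Let block row $(\chi,\eta')$ of $\mathbf E$ contain $\sqrt{b_{\chi\eta'}}E_\chi$ in block column $\chi$ and zeros elsewhere. Let $\mathbf X$ be block diagonal, with $X_{\eta'}$ in position $(\chi,\eta')$.

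\begin{theorem}\label{thm:single}
Consider the following LMIs in symmetric $X_\eta\in\R^{n\times n}$ and $F_\eta\in\R^{m\times n}$:
\begin{equation}\label{eq:single}
\begin{bmatrix}
X_\eta&\star&\star&\star\\
O&\gamma I&\star&\star\\
\mathbf A_\eta X_\eta+\mathbf B_\eta F_\eta&\mathbf E&\mathbf X&\star\\
\mathbf C_\eta X_\eta+\mathbf D_\eta F_\eta&O&O&I
\end{bmatrix}>0\qquad(\eta\in\Y).
\end{equation}
\begin{enumerate}
\item If Problem~\ref{prb:inf} is solvable, then \eqref{eq:single} is feasible.
\item Under (A), the converse holds. The controller \eqref{eq:dither} with $K_\eta=F_\eta X_\eta^{-1}$, $\beta=0$, and small $\epsilon>0$ solves Problem~\ref{prb:inf}.
\item Under (B), if \eqref{eq:single} is feasible, then the same controller with any $\beta>0$ satisfies \eqref{eq:stab}, and \eqref{eq:gain} at a level below $\gamma$, with $\norm{x_0}^2$ replaced by $\norm{x_0}^2+\beta^2$. The constants do not depend on $\beta$.
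\end{enumerate}
\end{theorem}

\begin{proof}
Put $Y_\eta=X_\eta^{-1}$ and $K_\eta=F_\eta Y_\eta$. Apply the congruence $\operatorname{diag}(Y_\eta,I,I,I)$ and take the Schur complement of the last two diagonal blocks. This shows that \eqref{eq:single} is equivalent to $Y_\eta>0$ and \eqref{eq:Q}. Part~1 now follows from Proposition~\ref{prop:delay}.

For parts 2 and 3, note that \eqref{eq:Q} is strict. It remains true with the right side $\lambda\norm x_{Y_\eta}^2+\gamma'\norm{\tilde w}^2$ for some $\lambda\in(0,1)$ and $\gamma'<\gamma$. For $k\ge1$, let $\mathcal V(k)=\E\norm{x(k)}^2_{Y_{\eta(k)}}$. By Lemma~\ref{lem:decode}, almost surely $u(k)=K_{\eta(k)}x(k)+\epsilon\alpha(k)\xi(k)$.

Condition on $\theta^{k-1}$, $y(k)$, and $\xi^{k-1}$. Then $x(k)$ is fixed, $\theta(k)$ has distribution $\eta=\eta(k)$, and $w(k)=w_{\theta(k)}$ for fixed vectors $w_\chi$. The vector $\xi(k)$ has mean zero and is independent of these variables and of $\theta$. Using \eqref{eq:Q} with $\tilde w_\chi=\sqrt{\eta_\chi}w_\chi$, we obtain
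\[
\mathcal V(k+1)+\E\norm{z(k)}^2\le\lambda\mathcal V(k)+\gamma'\E\norm{w(k)}^2+c\epsilon^2\E\,\alpha(k)^2 .
\]
For small $\epsilon$, the last term is at most $\frac{1-\lambda}2\mathcal V(k)+c\beta^24^{-k}$. Taking $x=0$ in the strengthened \eqref{eq:Q} gives $E_\chi^\top\mathcal S_\chi(Y)E_\chi<\gamma'I$ for every $\chi$. Therefore
\[
\mathcal V(1)+\E\norm{z(0)}^2\le\gamma'\norm{w(0)}^2+c(\norm{x_0}^2+\beta^2).
\]
Iterating these inequalities gives \eqref{eq:stab}, and summing them gives \eqref{eq:gain} at level $\gamma'$, in both cases with $\norm{x_0}^2+\beta^2$ in place of $\norm{x_0}^2$.
\end{proof}

\begin{remark}
For a Gilbert--Elliott channel, $|\Y|\le2N$ and confusable states have different modes. Hence (A) holds for almost every plant if $2q\le n$, and (B) holds for almost every plant if $q<n$. In the $H_\infty$ example \cite[Example~5.2]{OCHP}, we have $B_1\ne B_2$, and the vectors $E_1=(-0.3,-0.3)^\top$ and $E_2=(-0.2,-0.1)^\top$ are not parallel. Thus \eqref{eq:single} gives the exact optimal level for that example. The proofs of parts 2 and 3 remain valid if $w(k)$ also depends on $\xi^{k-1}$, and hence on $x^k$. They do rely on exact measurement of the state.
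\end{remark}

\section{Examples}\label{sec:examples}

In this section the mode is never observed, that is, $M=1$ and $f\equiv0$. The first example is solved by \eqref{eq:single}, although no law of~\cite{OCHP} stabilizes it for any period $T$.

\begin{example}\label{ex:gap}
Consider the scalar plant with $N=3$, $A_i=a>0$, $B_i=i$, $E_1=1$, $E_2=E_3=0$, and $z=x$. Let each off-diagonal entry of $P$ equal $p\in(0,1/3)$. Condition (A) holds. If $\eta$ is the $i$th row of $P$, take $K_\eta=-a/i$, so that $\sum_j\eta_j(a+jK_\eta)^2\le5pa^2$. If $5pa^2<1$, then \eqref{eq:Q} holds with a common $Y_\eta>(1-5pa^2)^{-1}$ and large $\gamma$.

A law of~\cite{OCHP} is here a fixed sequence of gains. For any gain $K$, at most one $i$ satisfies $|a+iK|<a/5$. For each pair of consecutive steps, some mode therefore multiplies $|x|$ by at least $a/5$ in both steps. Starting in the first such mode, the chain follows these modes for $j$ pairs of steps with probability at least $(p(1-2p))^j$. Hence
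\[
\E\,x(2j)^2\ge\bigl(p(1-2p)a^4/625\bigr)^jx_0^2 .
\]
These laws thus require $a^2<25/\sqrt{p(1-2p)}$, whereas $a^2<1/(5p)$ suffices for ours. The ratio of the second bound to the first tends to infinity as $p\to0$. A concrete instance of the gap is $p=10^{-5}$, $a^2=1/(6p)$.
\end{example}

The second example shows that part~2 of Theorem~\ref{thm:single} needs a condition on the disturbance matrices.

\begin{example}
Let $x(k+1)=2x(k)\pm u(k)+w(k)$ and $z=x$, where the sign is the mode and $P=I$. Alternating the gains $2$ and $-2$ stabilizes this plant. The choices $K_\eta=\mp2$ and $1<Y_\eta<\gamma$ satisfy \eqref{eq:Q}, so \eqref{eq:single} is feasible for every $\gamma>1$. Now apply a unit impulse with $x_0=0$. Any stabilizing controller has $u(0)=0$ and sees $x(1)=1$ in both modes. Since $x(2)=2\pm u(1)$, we have $\E\,x(2)^2\ge4$ in at least one mode. Hence $\norm{\Sigma_\kappa}_\infty^2\ge5$.
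\end{example}

The last example shows that a hierarchy cannot be avoided in general.

\begin{example}
Take six modes $1,2,3^\pm,4^\pm$. The transitions $1\to2$, $3^\pm\to4^\pm$, and $4^\pm\to1$ are certain. Mode $2$ stays with probability $1/2$ and moves to each of $3^\pm$ with probability $1/4$. Let all $C_i$, $D_i$, and $E_i$ vanish, so that both problems reduce to stabilization. For real parameters $a$ and $\vartheta$, let the successor of $x=(x_1,x_2,x_3)$ be
\[
\begin{aligned}
1&:\ (x_1,\,x_1,\,0), & 3^\pm&:\ (x_1,\ x_3-\vartheta x_2,\ \pm(x_3-\vartheta x_2)),\\
2&:\ (x_1,\,x_2,\,x_2+x_3),\qquad & 4^\pm&:\ (\pm ax_1+u,\,0,\,0).
\end{aligned}
\]
In a cycle that starts in mode $1$ and spends $j$ steps in mode $2$, the state on entering $4^\pm$ is $(x_1,(j-\vartheta)x_1,\pm(j-\vartheta)x_1)$.

If $\vartheta$ is not a positive integer, then $u=-a\sgn(x_2x_3)x_1$ brings the state to zero at the end of the first complete cycle. Until then the state grows at most polynomially, and the completion time has a geometric tail. This controller is therefore stabilizing.

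If $\vartheta=j$ is a positive integer, then each cycle has exactly $j$ steps in mode $2$ with probability $2^{-j}$. In such a cycle, the sign is independent of everything that the controller has seen when it acts in mode $4^\pm$. The conditional mean of $(\pm ax_1+u)^2$ is then at least $a^2x_1^2$. Starting from mode $1$ and $x_0=(1,0,0)$, we get $\E\norm{x(i(j+3))}^2\ge(2^{-j}a^2)^i$ for all $i$. No controller is stabilizing if $a^2\ge2^j$.

The set of pairs $(a,\vartheta)$ without a stabilizing controller thus projects exactly onto the positive integers. By the Tarski--Seidenberg theorem, it is not semialgebraic. By the same theorem, no finite system of LMIs whose coefficients depend semialgebraically on the plant can characterize the solvability of Problem~\ref{prb:inf} or~\ref{prb:2}.
\end{example}

\section{Conclusion}

We have given LMI hierarchies that are necessary and sufficient for $H_\infty$ and $H_2$ control by causal randomized state feedback, for all plants and all hidden-Markov observation processes. Under the rank condition (A), one LMI system of polynomial size decides the $H_\infty$ problem. For general plants, our $H_\infty$ theorem uses the fact that the disturbance does not see the randomization. We leave open the corresponding question for deterministic controllers.

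\end{document}
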